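# Itemwise conditionally independent nonresponse near missing completely at random: a sharp threshold for super-exponential variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the itemwise conditionally independent nonresponse model for $p$ categorical items when the data are almost missing completely at random. We assume that every missingness pattern has probability at least $b^p$, for a fixed $b$. We also assume that the distribution of the items in each pattern is within a factor $e^{\pm\gamma}$ of a common distribution, where $\gamma\le1$. The worst-case efficiency bound for a prevalence then grows at most exponentially in $p$ if and only if $\gamma$ is exponentially small. For binary items with a uniform common distribution and $\gamma=e^{-o(p)}$, it equals $\{p/\log(e/\gamma)\}^{\{1+o(1)\}p}$. In this binary class, which allows substantial unit nonresponse, the same quantity is the sample size at which the minimax error leaves a long plateau. The plateau has height of order $\gamma^2$ for a prevalence and $\gamma$ for the joint distribution.

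## 1 Introduction

An identifying assumption for missing data determines what an infinite sample would reveal. It does not say how large a sample is needed. One would expect the question to be harmless when nonresponse is nearly unrelated to the study variables, because all missingness patterns then overlap almost perfectly.

In this article we show that this expectation fails for the model of Sadinle and Reiter (2017), in which each item is independent of its own missingness indicator given all other items and indicators. Consider $p$ binary items. If the $4^p$ cells of the full-data table are equally likely, the efficiency bound for the prevalence of an item is $1/2$. Yet the model contains laws whose cells are all within a factor $1\pm p^{-100}$ of uniform, and whose efficiency bound is $p^{\{1+o(1)\}p}$. The plug-in estimator of Sadinle and Reiter attains the bound, so no regular estimator can remove this cost.

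The model was also proposed by Shpitser (2016), and is often called no self-censoring. Nabi et al. (2020) use it to characterize full-law identification in missing-data graphs. The closest work to ours is that of Malinsky et al. (2022), who develop its efficiency theory for fixed $p$. Ren et al. (2023) give an imputation method for binary items, motivated by the computational burden of weighting as $p$ grows. Neither paper bounds the growth of the variance with $p$. Ma et al. (2024) and Verchand et al. (2026) give minimax bounds near missing completely at random, but allow unstructured nonignorable contamination, whereas every law considered here is nonparametrically identified. For exponentially bounded pattern probabilities, we obtain (i) variance bounds valid for any categorical items, (ii) the distance from missing completely at random at which super-exponential growth begins, and (iii) for nearly uniform binary items, the sharp exponent of that growth and its finite-sample counterpart.

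## 2 Setup

Let $X=(X_1,\ldots,X_p)$ take values in a product of finite sets, and let $M\subseteq[p]=\{1,\ldots,p\}$ be the set of missing items. The full-data law $g(x,S)=\mathrm{pr}(X=x,M=S)$ is always taken to be strictly positive. The observed-data law is $f(x_{S^c},S)=\sum_{x_S}g(x,S)$, and $\pi_S=\mathrm{pr}(M=S)$. For a function $h(x,S)$ we write $h_S=h(\cdot,S)$. The target is the prevalence $\psi(g)=\mathrm{pr}(X_p=1)$, where $1$ labels a category.

**Definition 1.** A function $h(x,S)$ is *admissible* if $h_{S\cup\{j\}}-h_S$ does not depend on $x_j$ whenever $j\notin S$.

Itemwise conditionally independent nonresponse holds exactly when $\log g$ is admissible. Every positive $f$ comes from exactly one such $g$ (Sadinle and Reiter, 2017).

Fix $b\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that depend at most on $b$ and may change from line to line.

**Definition 2.** For $0<\gamma\le1$, let $\mathcal G_p(\gamma)$ consist of the laws $g$ such that $\log g$ is admissible, $\pi_S\ge b^p$ for all $S$, and, for some distribution $\mu$,
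$$e^{-\gamma}\le g(x\mid S)/\mu(x)\le e^{\gamma}\quad\text{for all }x,S.$$
Let $\mathcal U_p(\gamma)$ be the subclass in which $\mu$ is uniform on $\{-1,1\}^p$.

In these classes $\mathrm{pr}(M=S\mid X=x)$ is within a factor $e^{\pm2\gamma}$ of $\pi_S$ for every $x$. Our bounds are expressed through
$$L=\log(e/\gamma),\qquad \Lambda=1+p/L .$$

The model is an exponential family whose scores are the admissible functions $h$ of mean zero. The corresponding observed-data score is $\bar h=E_g(h\mid X_{M^c},M)$. The Cramér–Rao bound, or efficiency bound, for $\psi$ is therefore
$$V(g)=\sup_{h\ne0}\frac{[E_g\{I(X_p=1)h\}]^2}{E_g(\bar h^2)}. \tag{1}$$
This is the smallest asymptotic variance of a regular estimator. It is attained by plugging in the empirical observed-data law, which is maximum likelihood estimation in a saturated multinomial model (van der Vaart, 1998, Ch. 8).

For example, if $g$ is uniform on the binary table, admissibility gives $E_g\{I(X_p=1)h\}=E_g\{I(p\notin M)X_p\bar h\}$, and so $V(g)=1/2$.

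## 3 Upper bounds near missing completely at random

Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $P_S$ for conditional expectation under $\mu$ given $X_{S^c}$.

**Lemma 1.** *Let $h$ be admissible. Suppose that for each $S$ there is a function $w_S$ with $e^{-2\gamma}\le w_S\le e^{2\gamma}$, $P_Sw_S=1$ and $\|P_S(w_Sh_S)\|\le1$. Then $\max_S\|h_S\|^\nu\le(C\Lambda)^p$, where $\nu=1$ in general and $\nu=2$ if $\mu$ is a product distribution.*

*Proof.* Put $v_S=P_Sh_S$. We have $P_S(w_Sh_S)-v_S=P_S\{(w_S-1)(h_S-v_S)\}$ and $|w_S-1|\le7\gamma$, so
$$\|v_S\|\le1+7\gamma\|h_S-v_S\|. \tag{2}$$
We claim that
$$\|h_S-v_S\|^\nu\le\sum_{T\subsetneq S}2^{|S\setminus T|}\|v_T\|^\nu. \tag{3}$$

For $\nu=1$, let $\beta_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}h_T$, so that $h_S=\sum_{U\subseteq S}\beta_U$. Admissibility implies that $\beta_U$ does not depend on $x_U$. Hence
$$\beta_U=P_U\beta_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}P_Uv_T,\qquad h_S-v_S=(I-P_S)\sum_{U\subsetneq S}\beta_U,$$
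and the triangle inequality gives (3).

For a product distribution we use the orthogonal decomposition of Hoeffding (1948). With $Q_A=\prod_{j\in A}(I-P_{\{j\}})$, it reads $h_S-v_S=\sum_{T\subsetneq S}P_TQ_{S\setminus T}h_S$. Admissibility gives $Q_{S\setminus T}h_S=Q_{S\setminus T}h_T$. The orthogonal summands thus equal $Q_{S\setminus T}v_T$, which proves (3) for $\nu=2$.

By (2), (3) and induction, $\|v_S\|^\nu\le a_{|S|}$, where
$$a_k=2+98\gamma\sum_{i<k}\binom ki2^{k-i}a_i,\qquad a(s):=\sum_{k\ge0}\frac{a_ks^k}{k!}=\frac{2e^s}{1-98\gamma(e^{2s}-1)}.$$
Take $s=\min[p,\tfrac12\log\{1+1/(196\gamma)\}]$. Then $a(s)\le4e^s$ and $p/s\le C\Lambda$. Since $\|h_S\|^\nu\le\|v_S\|^\nu+\|h_S-v_S\|^\nu$, we conclude that
$$\|h_S\|^\nu\le\sum_{i\le p}\binom pi2^{p-i}a_i\le p!\,s^{-p}e^{2s}a(s)\le4e^{3p}(p/s)^p.\qquad\square$$

**Theorem 1.** *Every $g\in\mathcal G_p(\gamma)$ satisfies $V(g)\le(C\Lambda)^{2p}$. If $\mu$ can be chosen to be a product distribution, then $V(g)\le(C\Lambda)^p$.*

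*Proof.* Take $w_S=g(x_S\mid x_{S^c},S)/\mu(x_S\mid x_{S^c})$, so that $\bar h_S=P_S(w_Sh_S)$. The numerator in (1) is at most $e^2\max_S\|h_S\|^2$. The denominator is at least $e^{-1}b^p\max_S\|\bar h_S\|^2$. Now apply Lemma 1 to a multiple of $h$. $\square$

These bounds do not depend on the numbers of categories. We next show that the second has the correct exponent.

## 4 A perturbation that the observed data barely register

Admissibility ties the differences of a function in one pattern to those in the pattern with one fewer missing item. Passing to larger patterns can therefore act as repeated integration, which magnifies a sinusoid of low frequency at every step. The observed data see only the conditional mean of the sinusoid. That mean is already small under the uniform law, so a very small tilt can make it zero.

The use of a sinusoid is suggested by the extremal examples for zeros of successive derivatives (Schoenberg, 1936). The main difficulty here is that the tilts must themselves form an admissible function, and must stay small in every cell.

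From now on $d=p-1$ and $\alpha=\gamma/8$, and $E$ without a subscript refers to the uniform law on $\{-1,1\}^d$.

**Theorem 2.** *For each $\eta\in(0,1)$ there is $\Lambda_0(\eta)$ such that the following holds when $\Lambda\ge\Lambda_0(\eta)$. Put $\varepsilon=\Lambda^{-(1-\eta)p/2}$, and let $\sigma$ be either the identity or $\sinh$. There are admissible functions $u$ and $H$ of $x\in\{-1,1\}^d$ and $S\subseteq[d]$ such that:*

*(a) $|u|\le\alpha$ and $|H|\le\alpha$;*

*(b) $E(H_{[d]}^2)\ge\alpha^2/2$, and $|H_S|\le\alpha/100$ for $S\ne[d]$;*

*(c) each $S$ satisfies either $|H_S|\le\varepsilon$ everywhere or*
$$E\{e^{u_S}\sigma(H_S)\mid X_{[d]\setminus S}\}=0, \tag{4}$$
*and $S=[d]$ satisfies (4).*

*Proof.* Define the constants
$$\kappa=\eta/6,\qquad J=\lceil141/\kappa^2\rceil+2,\qquad l_0=\lceil20J^2/\kappa\rceil+10,$$
which depend only on $\eta$, and put
$$\theta=\{10L/(\kappa d)\}^{1/2},\qquad q=e^{-10L},\qquad\tau=2\sin\theta,\qquad\zeta=2\sin J\theta .$$
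Since $L\ge1$, we have $p\ge\Lambda-1$, and $\theta=O(\Lambda^{-1/2})$ for fixed $\eta$. We can therefore choose $\Lambda_0$ so that
$$(l_0+1)J\theta\le1,\qquad\zeta^{(1-3\kappa)d}\le\varepsilon. \tag{5}$$
In particular $\tau\le\zeta\le1/100$. Also $\theta d\ge1$ and $\alpha\le e^{-L}$.

*Step 1: two admissible functions.* Given $(x,S)$, write $k=|S|$ and $W=\sum_{j\in S}x_j$, and let $N$ count the indices $j\notin S$ with $x_j=-1$. Let $\Delta$ be the forward difference operator on sequences. For real numbers $B_0,\ldots,B_d$ to be chosen, set
$$H(x,S)=\alpha\,I(N=0)\operatorname{Re}\{(i\zeta)^{d-k}e^{iJ\theta W}\},$$
$$u(x,S)=\operatorname{Re}\big[e^{i\theta W}\{(1-i\tau-i\tau\Delta)^NB\}_k\big]. \tag{6}$$
The second formula involves only $B_k,\ldots,B_{k+N}$, and $k+N\le d$.

Fix $j\notin S$, and let $N'$ count the entries $-1$ outside $S\cup\{j\}$. Consider the value at $x_j=1$ minus the value at $x_j=-1$. For both $H_S$ and $H_{S\cup\{j\}}$, this difference is
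$$\alpha\,I(N'=0)\operatorname{Re}\{(i\zeta)^{d-k}e^{iJ\theta W}\}.$$
For both $u_S$ and $u_{S\cup\{j\}}$, it is
$$\operatorname{Re}\big[i\tau e^{i\theta W}\{(1-i\tau-i\tau\Delta)^{N'}B\}_{k+1}\big].$$
Thus $H$ and $u$ are admissible.

Put $A_k=\alpha\zeta^{d-k}$. Then $|H_S|\le A_k$ and $E(H_{[d]}^2)=\alpha^2\{1+\cos^d(2J\theta)\}/2$. This gives (b) and the bound on $H$ in (a). By (5), it also gives (c) when $k<3\kappa d$.

Equation (4) is trivial where $N>0$. Where $N=0$, we have $u_S=B_k\cos\theta W$. If $d-k$ is odd, then $H_S=\pm A_k\sin J\theta W$ there, and (4) holds by the symmetry of $W$. It remains to arrange that
$$E\{e^{B_k\cos\theta W}\sigma(A_k\cos J\theta W)\}=0\qquad(k\ge3\kappa d,\ d-k\text{ even}), \tag{7}$$
where $W$ is a sum of $k$ independent signs, while keeping $u$ small.

*Step 2: a small solution of (7) that is holomorphic in $k$.* The modified Bessel functions satisfy $e^{B\cos\phi}=\sum_{j\in\mathbb Z}I_j(B)e^{ij\phi}$, and their power series give
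$$I_j(B)=\frac{(B/2)^{|j|}}{|j|!}(1+\delta_j),\qquad|\delta_j|\le e^{|B|^2/4}-1. \tag{8}$$
For odd $l\ge1$, let $r_l(A)=I_l(A)/I_1(A)$. By (8), this function is holomorphic for $|A|\le\alpha$, with $|r_l(A)|\le|A|^{l-1}$. Moreover,
$$\sum_{l\text{ odd}}r_l(A)\cos l\phi=\frac{\sinh(A\cos\phi)}{2I_1(A)},$$
where the right side is read as $\cos\phi$ at $A=0$.

For complex $z$ with $\kappa d\le\operatorname{Re}z\le2d$, define
$$F(B,z,A)=\sum_{l\text{ odd}}\ \sum_{j\in\mathbb Z}r_l(A)I_j(B)\,c_{lJ-j}(z),\qquad c_m(z)=(\operatorname{sgn}\cos m\theta)^d\,|\cos m\theta|^z .$$
When $d-k$ is even, $c_m(k)=E(e^{im\theta W})$. Hence (7) is equivalent to $F(B_k,k,0)=0$ if $\sigma$ is the identity, and to $F(B_k,k,A_k)=0$ if $\sigma=\sinh$.

Let $\omega=\cos J\theta/\cos(J-1)\theta$. Since $\tan\phi\ge\phi$ on $[0,1]$, we have $\omega\le e^{-(J-1)\theta^2}$. Substitute $B=2y\omega^z$ with $|y|\le2$. Then
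$$|B|\le B_*:=4q^{J-1},$$
and $|\delta_j|\le q$ in (8).

Now divide $F$ by $(\cos J\theta)^z$. The terms $(l,j)=(1,0)$ and $(1,1)$ add up to $1+y$, with an error of at most $3q$. The term $(l,j)$ has modulus at most
$$2\alpha^{l-1}\frac{2^{|j|}}{|j|!}\rho_{l,j}^{\operatorname{Re}z},\qquad\rho_{l,j}=\frac{\omega^{|j|}|\cos(lJ-j)\theta|}{\cos J\theta}.$$
All other terms with $l\le l_0$ satisfy $\rho_{l,j}\le e^{-\theta^2}$, as the following three cases show.

- For $l=1$ and $2\le j\le J$: the sequence $\log\rho_{1,j}$, $0\le j\le J$, vanishes at $j=0,1$. Its second differences are at most $-\theta^2$, because $(\log\cos)''\le-1$.
- For $|j|>J$: we have $\rho_{l,j}\le\omega^J/\cos J\theta=\rho_{1,J}$.
- Otherwise $J+1\le lJ-j\le(l_0+1)J$, and (5) gives $\rho_{l,j}\le\cos(J+1)\theta/\cos J\theta\le e^{-\theta^2}$.

For these terms $\rho_{l,j}^{\operatorname{Re}z}\le q$. For $l>l_0$ we use instead
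$$\rho_{l,j}^{\operatorname{Re}z}\le(\cos J\theta)^{-2d}\le e^{20J^2L/\kappa},\qquad e^{20J^2L/\kappa}\sum_{l>l_0}\alpha^{l-1}\le2q.$$
Since $\sum_l\alpha^{l-1}\le2$ and $2\sum_j2^{|j|}/|j|!<30$, it follows that
$$\big|(\cos J\theta)^{-z}F(2y\omega^z,z,A)-(1+y)\big|\le123q<1/2 .$$

On $|y|=2$ we have $|1+y|\ge1$. By Rouché's theorem there is exactly one zero $y(z,A)$ in $|y|<2$, counted with multiplicity. It is continuous in $(z,A)$ and holomorphic in the interior of the domain. By uniqueness it is real for real $(z,A)$. Thus $B(z,A)=2y(z,A)\omega^z$ solves $F=0$, and
$$|B(z,A)|\le B_*,\qquad|B(z,A)-B(z,0)|\le2B_*|A|/\alpha, \tag{9}$$
where the second inequality is Schwarz's lemma.

*Step 3: the tilt is small in every cell.* We switch the solution off for small $k$ with a cutoff of Ehrenpreis type (Hörmander, 1983, §1.3). Let $R=\lceil22\theta d\rceil\le23\theta d$ and $\ell=\kappa d/R$. Let $\chi$ be the distribution function of $2\kappa d$ plus the sum of $R$ independent uniform variables on $[0,\ell]$. Then $\chi=0$ below $2\kappa d$ and $\chi=1$ above $3\kappa d$. Each differentiation turns one uniform average into a difference quotient, so $|\chi^{(r)}|\le(2/\ell)^r$ almost everywhere for $r\le R$.

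Choose $B_k=B_k^0+B_k^1$, where $B^0_k=\chi(k)B(k,0)$, read as zero for $k\le2\kappa d$. Let $B^1_k=B(k,A_k)-B(k,0)$ if $\sigma=\sinh$ and $k\ge3\kappa d$, and let $B_k^1=0$ otherwise. Then (7) holds. We bound the two contributions to (6) separately.

By (9), $|B_k^1|\le2B_*\zeta^{d-k}$. Since $1+\Delta$ is the shift operator, the contribution of $B^1$ is at most
$$\sum_r\binom Nr\tau^r|B^1_{k+r}|\le2B_*\zeta^{d-k-N}(\zeta+\tau)^N\le2B_* .$$

For $z\in[2\kappa d,d]$ and $r\le R$, Cauchy's estimate gives
$$|\partial_z^rB(z,0)|\le B_*r!/(\kappa d)^r\le B_*\ell^{-r}.$$
Leibniz's rule then gives $|\Delta^rB^0_k|\le B_*(3/\ell)^r$ whenever $r\le R$ and $k+r\le d$. For $r>R$ we use $|\Delta^rB_k^0|\le2^rB_*$. Expanding (6) in powers of $\Delta$ bounds the contribution of $B^0$ by
$$B_*(1+\tau^2)^{d/2}\Big\{\sum_{r\le R}\frac{(3\tau d/\ell)^r}{r!}+\sum_{r>R}\frac{(2\tau d)^r}{r!}\Big\}\le B_*e^{2\theta^2d}\big(e^{138\theta^2d/\kappa}+1\big).$$
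Here each term of the second sum is at most $(4e\theta d/r)^r\le2^{-r}$. Adding the two contributions,
$$|u|\le B_*e^{141\theta^2d/\kappa}=4q^{J-1-141/\kappa^2}\le4q\le\alpha.\qquad\square$$

## 5 Lower bounds for binary items

### 5.1 The efficiency bound

We use the last item to turn $H$ into a change of prevalence. For a pattern $T\subseteq[p]$, write $S=T\setminus\{p\}$ and $\iota=I(p\in T)$. Given any pattern probabilities $\pi_T\ge b^p$, and $s\in\{-1,0,1\}$, define
$$g_s(x,T)=\pi_T\,2^{-p}\,\frac{\exp\{u_S+(\iota+sx_p)H_S\}}{E\{e^{u_S+\iota H_S}\cosh(sH_S)\}}, \tag{10}$$
where $u_S$ and $H_S$ are evaluated at $(x_1,\ldots,x_d)$.

This law has pattern probabilities $\pi_T$. Its logarithm satisfies Definition 1 for $j\le d$ because $u$ and $H$ do. It does so for $j=p$ because adding $p$ to the pattern adds $H_S$ and a constant. Finally, $|\log\{2^pg_s(x\mid T)\}|\le6\alpha\le\gamma$. Hence $g_s\in\mathcal U_p(\gamma)$.

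Let $\sigma'$ be the derivative of $\sigma$, and put
$$D_T=\frac{E\{e^{u_S+\iota H_S}\sigma(H_S)\}}{E\{e^{u_S+\iota H_S}\sigma'(H_S)\}}.$$
If $|H_S|\le\varepsilon$, then $|D_T|\le\varepsilon$. If (4) holds, the numerator is zero for $\iota=0$, and for $\iota=1$ it equals
$$E\{e^{u_S}(e^{H_S}-1)\sigma(H_S)\}\ge e^{-2\alpha}E(H_S^2)\ge0.$$
In particular $D_{[p]}\ge e^{-5\alpha}\alpha^2/2\ge\alpha^2/4$. Since $\gamma\ge e^{-p}$ when $\Lambda\ge2$, we have $\varepsilon\le b^p\alpha^2/100$ once $\Lambda$ is large in terms of $\eta$ and $b$. For such $\Lambda$,
$$\sum_T\pi_TD_T\ge\pi_{[p]}\,\alpha^2/5. \tag{11}$$

**Theorem 3.** *As $\Lambda\to\infty$,*
$$\sup_{g\in\mathcal U_p(\gamma)}V(g)=\Lambda^{\{1+o(1)\}p}.$$
*This remains true if the pattern probabilities are fixed at any values with $\pi_T\ge b^p$. For a sequence $\gamma_p\in(0,1]$, the supremum of $V$ over either $\mathcal U_p(\gamma_p)$ or $\mathcal G_p(\gamma_p)$ is at most $e^{O(p)}$ if and only if $\gamma_p\le e^{-ap}$ for some $a>0$ and all large $p$.*

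*Proof.* Let $\sigma$ be the identity, and consider $g_0$. Under this law $X_p$ is a fair sign, independent of $(X_1,\ldots,X_d,M)$. Hence $h(x,T)=x_pH_S$ is an admissible function of mean zero, and
$$E_{g_0}\{I(X_p=1)h\}=\tfrac12\sum_T\pi_TD_T.$$
Its observed-data score vanishes if $p\in T$ or if (4) holds. In all other patterns it is at most $\varepsilon$ in absolute value. By (1) and (11),
$$V(g_0)\ge\{b^p\alpha^2/(10\varepsilon)\}^2\ge c^p\Lambda^{(1-\eta)p}.$$
Since $\eta$ is arbitrary, this and Theorem 1 prove the first two assertions.

The condition on $\gamma_p$ says that $\Lambda$ stays bounded. If it does, Theorem 1 gives an exponential bound. If it does not, the first assertion gives super-exponential growth along a subsequence. $\square$

For example, if $\gamma=\exp(-p^a)$ with $0\le a<1$, the worst-case variance over $\mathcal U_p(\gamma)$ is $p^{\{1-a+o(1)\}p}$. By choosing $b$ suitably, this holds even when the missingness indicators are marginally independent with any fixed common rate in $(0,1)$.

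### 5.2 Finite samples

A large asymptotic variance need not imply a large error at any given sample size. The case $\sigma=\sinh$ of Theorem 2 shows that here it does. Consider $n$ independent observed records from a law in $\mathcal U_p(\gamma)$. Let $R_n$ be the minimax expected absolute error for $\psi$, and let $R_n'$ be the minimax expected $L^1$ error for the distribution of $X$.

**Theorem 4.** *For all $n$,*
$$R_n\le\min\Big\{C\gamma^2+\frac{C^p}{\sqrt n},\ \frac{(C\Lambda)^{p/2}}{\sqrt n}\Big\},\qquad R_n'\le\min\Big\{C\gamma,\ \frac{(C\Lambda)^{p/2}}{\sqrt n}\Big\}.$$
*For each $\eta\in(0,1)$, if $\Lambda$ is large in terms of $\eta$ and $b$, and $n\le\Lambda^{(1-\eta)p}$, then*
$$R_n\ge c\gamma^2,\qquad R_n'\ge c\gamma.$$

*Proof.* For the lower bounds, apply Theorem 2 with $\sigma=\sinh$ and with $\eta/2$ in place of $\eta$. Let $f_{\pm1}$ be the observed-data laws of $g_{\pm1}$. The denominator in (10) is the same for both signs. So $f_1=f_{-1}$ in patterns containing $p$, by summation over $x_p$, and also in patterns where (4) holds. Elsewhere $|\log(f_1/f_{-1})|\le2\varepsilon$.

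The chi-squared divergence is thus at most $(e^{2\varepsilon}-1)^2$. Since $n\varepsilon^2\le\Lambda^{-\eta p/2}$, the laws of the two samples are within $1/2$ in total variation for large $\Lambda$.

Choose the pattern probabilities with $\pi_{[p]}\ge1/2$, which is possible for large $p$ because $b<1/2$. By (10) and (11),
$$\psi(g_1)-\psi(g_{-1})=\sum_T\pi_TD_T\ge\alpha^2/10.$$
Also, $2^p\{g_1(x\mid T)-g_{-1}(x\mid T)\}$ has the sign of $x_pH_S$, and its modulus lies between $|H_S|$ and $4|H_S|$. Theorem 2 gives $E|H_{[d]}|\ge\alpha/2$ and $|H_S|\le\alpha/100$ for $S\ne[d]$. The two distributions of $X$ are therefore at least $\alpha/4-4\alpha/100$ apart in $L^1$. Le Cam's two-point inequality (Tsybakov, 2009, Ch. 2) gives both lower bounds.

For the upper bounds, choose $\hat g$ in the compact set $\mathcal U_p(\gamma)$ whose observed-data law $\hat f$ is nearest to the empirical frequencies in Euclidean distance. The expected distance from $\hat f$ to $f$ is at most $2/\sqrt n$. Every cell of either law has probability at least $e^{-1}(b/2)^p$. Hence $\delta=\max|\log(\hat f/f)|$ satisfies $E_g(\delta)\le C^p/\sqrt n$.

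The function $h=\log(\hat g/g)$ is admissible. With $g^{(t)}\propto g^{1-t}\hat g^{\,t}$,
$$\log\frac{\hat f(x_{S^c},S)}{f(x_{S^c},S)}=\log E_g(e^h\mid x_{S^c},S)=\int_0^1E_{g^{(t)}}(h\mid x_{S^c},S)\,dt .$$
The right side is $P_S(w_Sh_S)$ for a weight with $P_Sw_S=1$ and $e^{-2\gamma}\le w_S\le e^{2\gamma}$. Lemma 1 gives
$$\sum|\hat g-g|\le\sum(\hat g+g)|h|\le2e\max_S\|h_S\|\le(C\Lambda)^{p/2}\delta.$$
This proves the two bounds involving $\Lambda$. The bound $R_n'\le C\gamma$ follows from Definition 2.

Finally, consider the observed-data functional
$$\tilde\psi=\sum_{S\subseteq[d]}(\pi_S+\pi_{S\cup\{p\}})\,\mathrm{pr}(X_p=1\mid M=S).$$
Its values at $\hat f$ and $f$ differ by at most $2\delta$. The conditional probability of $X_p=1$ given $X_{[d]}$ is the same in patterns $S$ and $S\cup\{p\}$, and lies within $\gamma/2$ of $1/2$. The laws of $X_{[d]}$ in these two patterns are within $3\gamma$ in $L^1$. Hence $|\psi-\tilde\psi|\le3\gamma^2/2$ throughout $\mathcal U_p(\gamma)$, and $|\psi(\hat g)-\psi(g)|\le3\gamma^2+2\delta$. $\square$

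For large $\Lambda$, the risk $R_n$ therefore stays of order $\gamma^2$ from $n=C^p$ up to $n=\Lambda^{(1-\eta)p}$. By $n=\Lambda^{(1+\eta)p}$ it has fallen below $e^{-p}\gamma^2$. For the joint distribution the plateau has order $\gamma$, which is also the worst-case order of the bias from using complete cases alone.

The lower bound for $\psi$ persists when the pattern probabilities are fixed and known, with $c\gamma^2$ replaced by $c\pi_{[p]}\gamma^2$. It applies, for instance, when 80% of the records are complete and 10% are unit nonrespondents.

## 6 Implications for sensitivity analysis

Sadinle and Reiter (2017) describe departures from their assumption by adding a sensitivity function $\xi$ to the log density. The laws $g_{\pm1}$, built with $\sigma=\sinh$, show how small a consequential departure can be near missing completely at random.

Let $\xi=\log(f_1/f_{-1})$, and suppose that the data come from $\tilde g=g_{-1}e^\xi$. Then $|\xi|\le2\varepsilon$, and $\xi_T$ does not depend on $x_T$. So every conditional log odds ratio between an item and its own indicator is at most $4\varepsilon=4\Lambda^{-(1-\eta)p/2}$ in absolute value.

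The observed-data law of $\tilde g$ is $f_1$, so the plug-in estimator converges to $\psi(g_1)$. Since $|\psi(\tilde g)-\psi(g_{-1})|\le3\varepsilon$, inequality (11) shows that its asymptotic bias is at least $\pi_{[p]}\alpha^2/6$. For fixed $\gamma$ and a fixed rate of unit nonresponse, violations of size $p^{-\{1/2-o(1)\}p}$ can thus produce a bias that does not vanish with $p$.

## 7 Remarks on the scope of the results

The instability comes from this particular identifying assumption. Under the complete-case restriction of Little (1993), the target is $\sum_S\pi_SE_g\{m_S(X_{S^c})\mid M=S\}$, where $m_S$ is the complete-case regression of $I(X_p=1)$ on $X_{S^c}$. At the observed-data laws considered here, its influence function is bounded by $1$ on incomplete records and by $1+e^{2\gamma}/\pi_\emptyset$ on complete ones. Its asymptotic variance is therefore $O(1/\pi_\emptyset)$, uniformly in $p$.

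Our lower bounds are worst-case statements for large $\Lambda$. The constants in Theorem 2 are large, and we make no numerical claim about surveys with few items. The construction uses interactions of all orders, so it does not apply to low-order loglinear submodels.

For arbitrarily dependent items, Theorem 3 locates the threshold. Beyond the threshold, we have shown only that the worst-case variance over $\mathcal G_p(\gamma)$ lies between $\Lambda^{\{1-o(1)\}p}$ and $\Lambda^{\{2+o(1)\}p}$.
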